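# Co-evolution of Opinions and Social Ties on General Graphs: When Structural Balance Emerges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Luo and Gao introduced a model in which opinions $v_i$ and signed ties $w_{ij}$ evolve together by $V'=WV$ and $w_{ij}'=v_iv_j$. Their main theorem concerns the complete graph with loops and generic symmetric initial values: either strict structural balance is reached, or all opinions tend to zero. We analyze this continuous-time model on arbitrary graphs and allow asymmetric weights.

For almost every solution that blows up, at time $T$, we find the growth exponent $\alpha_k$ of each opinion. A tie $w_{kl}$ diverges with the sign of $v_kv_l$ if $\alpha_k+\alpha_l>1$, and has a finite limit if $\alpha_k+\alpha_l<1$. When every vertex has a loop, the opinions of order $1/(T-t)$ almost surely occupy a maximal clique. For such graphs, the dichotomy of Wang, Luo and Gao holds almost everywhere if and only if the graph is triangle-free or complete multipartite.

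For loopless graphs with symmetric weights, almost every solution blows up. It also reaches balance if each of the $n$ vertices has at most $\Delta$ non-neighbors and $n\ge\frac43\Delta(\Delta+1)$. The constant $\frac43$ is best possible. In the original setting, we determine exactly which initial values lead to vanishing opinions.

## 1 Introduction

A signed network is structurally balanced when the product of the ties around each triangle is positive. On a complete graph, this forces a division into at most two camps, with friendship inside each camp and hostility between them [1, 2]. A dynamical theory should explain how a network reaches such a state.

Wang, Luo and Gao [3] proposed a mechanism that never refers to triangles. Opinions move by the weighted sum of neighboring opinions, and a tie grows when its endpoints agree. Their main result [3, Theorem 4.1] says that, generically, either strict balance emerges and the normalized opinion vector converges, or the opinions die out. It assumes that everyone is tied to everyone, including themselves, and that $w_{ij}=w_{ji}$. They left incomplete graphs, asymmetric ties and vector opinions open, and conjectured that all ties diverge on any connected graph.

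We show that the outcome depends on the graph. The opinions of a small core may diverge so quickly that distant ties have no time to adjust.

### 1.1 Our Contribution

1. **Blow-up on any graph (Theorem 4.1).** Every solution that blows up has a limiting profile. For almost all of these solutions, the profile determines the growth exponents of the opinions. If every vertex has a loop, it is almost surely supported on a maximal clique. Symmetry is not assumed.
2. **The exact range of the dichotomy (Theorem 4.6).** Among graphs with all loops, the dichotomy of [3] holds almost everywhere precisely for complete multipartite graphs and, vacuously, triangle-free graphs. On every other such graph it fails on an open set. Both statements hold with or without symmetry.
3. **Balance without the second alternative (Theorem 4.7).** On a loopless graph with symmetric weights, balance is almost sure if no vertex has more than about $\sqrt{3n}/2$ non-neighbors. This bound is asymptotically sharp.
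4. **Which alternative occurs (Theorem 4.8).** In the setting of [3], an explicit condition decides for every initial value whether the opinions vanish.

## 2 Related Work

### 2.1 Structural Balance and Opinion Dynamics

Marvel et al. [4] analyzed $W'=W^2$ for symmetric matrices. Traag et al. [5] showed that this model generically fails to balance without symmetry, whereas $W'=WW^T$ succeeds. Cisneros-Velarde et al. [6] studied a gradient flow without self-appraisals. These results concern complete graphs. Mei et al. [7] obtained balance on incomplete graphs for gossip-type updates, and Liu et al. [8] coupled appraisals and opinions in discrete time. Their update rules differ from ours. The closest work is [3], which supplies the model, its gradient structure on loopless graphs, and the conserved matrix used in Theorem 4.8.

### 2.2 Homogeneous Gradient Flows

Our equation on a loopless complete bipartite graph, with symmetric weights, also arises in neural network training. Chen and Luo [9] proved almost sure blow-up in that case. Monotonicity of a normalized objective and convergence in direction are familiar for homogeneous gradient flows [10, 11]. Lemma 3.2 adapts the former to asymmetric weights.

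After squaring and normalizing, our profiles are critical points of the Motzkin–Straus program [12] on faces of the simplex. The appearance of complete multipartite graphs goes back to Smith's description of graphs with one positive eigenvalue [13]. Discarding unstable limits by center-stable manifolds is standard [14]. That argument leaves two problems here. An opinion outside the core might miss its growing mode, and a non-maximal clique has no additional linear instability. Propositions 4.3 and 4.4 resolve them.

## 3 Co-Evolution Model

Let $G$ be an undirected graph on $\{1,\dots,n\}$, with loops allowed. We assume throughout that its $0/1$ adjacency matrix $A$ has no zero row, since such a vertex takes no part in the dynamics. Put $N(k)=\{j:A_{kj}=1\}$. We call $G$ *reflexive* if every vertex has a loop. The terms edge, cycle, clique, triangle-free and complete multipartite ignore loops.

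There is a *tie* $w_{ij}$ whenever $A_{ij}=1$, and the other entries of $W$ are zero. With $\circ$ denoting the entrywise product, the model is
$$V'=WV,\qquad W'=A\circ VV^T. \tag{1}$$
We write it as $z'=P(z)$, where $z=(V,W)$, and let $[0,T)$ be the maximal interval of existence.

The state space may consist of all pairs $(V,W)$, or only of those with $W$ symmetric. Unless symmetry is specified, each statement about almost every initial value, or about an open set of initial values, holds in both spaces. The measure is Lebesgue measure.

A solution reaches *strict balance* if $\lim_{t\to T}w_{ij}w_{jk}w_{ki}\in(0,\infty]$ for every triangle. It reaches *full balance* if $T<\infty$ and there are signs $\chi_i=\pm1$ with $\chi_i\chi_jw_{ij}\to+\infty$ on every edge. Full balance makes every cycle positive.

**Lemma 3.1.** *The matrix $K=(W-W^T)/2$ and the numbers $\kappa_i=v_i^2-\sum_jw_{ij}^2$ are constant. On symmetric states, $P$ is the gradient of $F=\frac12V^TWV$ for the norm $\|z\|^2=|V|^2+\frac12|W|_F^2$.*

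*Proof.* The matrix $W'$ is symmetric. Both terms of $\kappa_i$ have derivative $2\sum_jw_{ij}v_iv_j$. Finally, $dF(u,X)=u^TWV+\frac12\langle X,A\circ VV^T\rangle_F$. ∎

**Lemma 3.2.** *If $T<\infty$, then $(T-t)\|z(t)\|$ stays between two positive constants. If $T=\infty$ and $W(0)$ is symmetric, then $z$ is bounded.*

*Proof.* We may assume $V(0)\ne0$, so that $V$ never vanishes. The point $y=(V,W-K)$ satisfies $y'=\nabla F(y)+f$, where $f=(KV,0)$ is orthogonal to $y$. Put $\psi=1/\|y\|$, and let $g$ be the component of $\nabla F$ orthogonal to $y$. Since $\langle\nabla F,y\rangle=3F$,
$$\psi'=-3F\psi^3,\qquad \psi''=-3\psi^3\big(\|g\|^2+\langle g,f\rangle\big)\le\tfrac34\|K\|_{\rm op}^2\,\psi .$$
If $K=0$ and $T=\infty$, then $\psi$ is positive and concave on $[0,\infty)$, hence nondecreasing.

If $T<\infty$, then $\psi\to0$. By homogeneity $\psi'$ is bounded, so $\psi=O(T-t)$. Put $\nu=1+\|K\|_{\rm op}$. The function
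$$d(t)=\psi(t)-\psi(0)\frac{\sinh\nu(T-t)}{\sinh\nu T}$$
vanishes at both ends and satisfies $d''\le\nu^2d$. It has no negative minimum, so $\psi\ge c(T-t)$ for some $c>0$. ∎

When $T<\infty$, set $s=\log\frac{T}{T-t}$ and $Z(s)=(b,B)=(T-t)z(t)$. With a dot for $d/ds$,
$$\dot Z=P(Z)-Z,\qquad Z(0)=Tz(0). \tag{2}$$
The skew part of $B$ decays like $e^{-s}$. Along a bounded orbit, the symmetric part of $Z$ therefore follows the gradient of $E=F-\frac12\|\cdot\|^2$ up to an error $O(e^{-s})$.

## 4 Analysis of Opinions and Social Ties

We first determine how fast each opinion grows. Integrating $w_{kl}'=v_kv_l$ then gives the behavior of the ties.

### 4.1 Analysis of Opinion Evolution

For $a\in\mathbb R^n$, define
$$\alpha_k=\Big(\sum_{j\in N(k)}a_j^2\Big)^{1/2},\qquad S=\{i:a_i\neq0\},\qquad \hat a=(a,A\circ aa^T).$$
Call $a\ne0$ a *profile*, with *core* $S$, if $\alpha_i=1$ for all $i\in S$. The nonzero equilibria of (2) are exactly the points $\hat a$ with $a$ a profile.

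A profile is *admissible* if all $\alpha_k\le1$ and $G[S]$ is either a reflexive clique or a loopless complete multipartite graph. In the first case $|a|=1$. In the second there are $r\ge2$ parts, and the equations $\alpha_i=1$ give $\sum a_i^2=1/(r-1)$ on each part. An admissible profile is *strict* if $\alpha_k<1$ for all $k\notin S$. In a reflexive graph, this means that $S$ is a maximal clique.

**Theorem 4.1.** *Consider (1) on a graph $G$.*

1. *If $G$ is reflexive, every solution with $T=\infty$ has $V\to0$, $V'\to0$ and $W$ convergent. If $G$ is not reflexive, almost every symmetric initial value has $T<\infty$.*
2. *Every solution with $T<\infty$ has a profile $a$ such that $(T-t)z(t)\to\hat a$. In particular, $V/|V|$ converges.*
3. *For almost every initial value with $T<\infty$, the profile is admissible, and there are signs $\chi_k$ such that*
$$v_k(t)=\chi_k(T-t)^{-\alpha_k+o(1)}\quad\text{whenever }\alpha_k>0. \tag{3}$$
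*A tie $w_{kl}$ tends to $\chi_k\chi_l\cdot\infty$ if $\alpha_k+\alpha_l>1$, and has a finite limit if $\alpha_k+\alpha_l<1$.*
4. *If $G$ is reflexive, then for almost every initial value with $T<\infty$ the core is a maximal clique. Moreover, $(T-t)^{\alpha_k}v_k$ has a finite nonzero limit whenever $\alpha_k>0$, and ties with $\alpha_k+\alpha_l=1$ also tend to $\chi_k\chi_l\cdot\infty$.*

The proof uses the tools in Appendix A and three propositions proved in Appendix B.

**Proposition 4.2.** *For almost every initial value with $T<\infty$, the profile is admissible.*

**Proposition 4.3.** *Every solution with $T<\infty$ satisfies $|v_k|\le(T-t)^{-\alpha_k+o(1)}$ for all $k$. Almost every such solution satisfies (3). If (3) holds and $Z(s)$ converges exponentially, then $(T-t)^{\alpha_k}v_k$ has a finite nonzero limit whenever $\alpha_k>0$.*

**Proposition 4.4.** *If $G$ is reflexive, then for almost every initial value with $T<\infty$ the core is a maximal clique and $Z(s)$ converges exponentially.*

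*Proof of Theorem 4.1.* (1) Suppose $T=\infty$. If $G$ is reflexive, then
$$(\operatorname{tr}W)'=|V|^2=|W|_F^2+\sum_i\kappa_i\ge\frac{(\operatorname{tr}W)^2}{n}+\sum_i\kappa_i .$$
The nondecreasing function $\operatorname{tr}W$ must be bounded, since otherwise it would blow up in finite time. Thus $\int_0^\infty|V|^2<\infty$, and $W$ converges. By the same display $|V|^2$ converges, necessarily to zero. Then $V'=WV\to0$.

Now let $W(0)$ be symmetric and let vertex $i$ have no loop. By Lemmas 3.2 and A.1, $z$ converges to a critical point $(V^*,W^*)$ of $F$. By Lemma A.2(1), outside a null set the Hessian form
$$(u,X)\mapsto u^TW^*u+2u^TXV^*$$
is nonpositive. This forces $W^*\preceq0$ and $XV^*=0$ for all symmetric $X$ supported on the ties. Hence $V^*=0$. Since $w^*_{ii}=0$, row $i$ of $W^*$ vanishes, and so $\kappa_i=0$. This equation defines a null set.

(2) By Lemma 3.2, $Z$ is bounded and stays away from zero. By Lemma A.1, it converges to an equilibrium.

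(3) Apply Propositions 4.2 and 4.3 and integrate $w_{kl}'=v_kv_l$. If $\alpha_k+\alpha_l>1$, both exponents are positive, because each is at most one.

(4) Apply Propositions 4.3 and 4.4. For a strict profile, both exponents of a tie with $\alpha_k+\alpha_l\ge1$ are positive. Indeed, $\alpha_k=0$ would give $\alpha_l=1$, hence $l\in S$, hence $\alpha_k>0$. When the sum is one, we obtain $w_{kl}'\sim c\chi_k\chi_l/(T-t)$ with $c>0$. ∎

Since $(A\circ aa^T)a=a$, part (2) shows that $\lim V/|V|$ is an eigenvector of $\lim W/|V|$ whenever $T<\infty$. This property was conjectured in [3, Section 4.2].

### 4.2 Analysis of Social Tie Evolution

Call an edge $kl$ *frozen* for a profile if $\alpha_k+\alpha_l<1$. The next result, proved in Appendix C, shows that the frozen edges of a strict profile can keep arbitrary signs.

**Proposition 4.5.** *Let $a\ge0$ be a strict profile and $D$ a set of its frozen edges. There are $c>0$ and a nonempty open set of initial values for which $T<\infty$ and, throughout $[0,T)$, $w_{kl}\le-c$ on the edges of $D$ and $w_{kl}\ge c$ on all other edges.*

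An edge $kl$ is *dominating* if $N(k)\cup N(l)$ contains every vertex. All edges are dominating exactly when non-adjacency of distinct vertices is transitive, that is, when $G$ is complete multipartite.

**Theorem 4.6.** *Let $G$ be reflexive.*

1. *If all edges of a cycle are dominating, the product of the ties along it tends to $+\infty$ for almost every initial value with $T<\infty$. Otherwise, on a nonempty open set of initial values, $T<\infty$ and the product stays below a negative constant.*
2. *The statement "for almost every initial value, either strict balance is reached, or $T=\infty$ and $V,V'\to0$" holds if and only if $G$ is triangle-free or complete multipartite. In the latter case, almost every solution with $T<\infty$ reaches full balance.*

*Proof.* (1) For an admissible profile and a dominating edge,
$$\alpha_k+\alpha_l\ge\alpha_k^2+\alpha_l^2\ge|a|^2. \tag{4}$$
Here $|a|=1$, so Theorem 4.1(3),(4) give $\chi_k\chi_lw_{kl}\to+\infty$ almost surely. The signs cancel around a cycle.

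Suppose instead that an edge $kl$ of the cycle misses a vertex $i\notin N(k)\cup N(l)$. Choose a maximal clique containing $i$, and a unit vector $a\ge0$ with exactly that support and $a_i^2>3/4$. This is a strict profile with $\alpha_k,\alpha_l<1/2$. Apply Proposition 4.5 with $D=\{kl\}$.

(2) Sufficiency and full balance follow from Theorem 4.1(1) and the first paragraph above. Conversely, suppose the statement holds and $G$ has a triangle. By (1), every edge that lies in a triangle is dominating. So each vertex outside a fixed triangle has at least two neighbors in it. It follows that the endpoints of every edge have a third vertex as a common neighbor. Every edge is therefore dominating. ∎

Without loops, the core can induce a large complete multipartite graph, and density alone can guarantee balance.

**Theorem 4.7.** *Let $G$ be loopless. Almost every symmetric initial value reaches full balance in each of the following cases:*

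1. *$G$ is complete multipartite;*
2. *each vertex is non-adjacent to at most $\Delta$ other vertices, and $n\ge\frac43\Delta(\Delta+1)$.*

*For every $\Delta\ge3$, there is a loopless graph with the same bound on non-neighbors and $n>\frac43(\Delta-1)^2$ on which strict balance fails for a nonempty open set of initial values.*

*Proof.* By Theorem 4.1, it suffices to show that $\alpha_k+\alpha_l>1$ for every edge and every admissible profile. Let the core have $r$ parts. Then $m:=|a|^2=r/(r-1)>1$ and $a_i^2\le1/(r-1)$. Case (1) follows from (4).

In case (2), the bounds $\alpha_k\le1$ give
$$\frac{nm}{r}=n(m-1)\le\sum_k(m-\alpha_k^2)=\sum_ia_i^2\,(n-|N(i)|)\le(\Delta+1)m .$$
Thus $r\ge4\Delta/3$. For $k\notin S$ we get $\alpha_k^2\ge(r-\Delta)/(r-1)>1/4$. So every exponent exceeds $1/2$.

For the counterexample, let $r=\lfloor(4\Delta-2)/3\rfloor\ge\Delta$. Take a complete $r$-partite graph on a set $S$, with parts of size $\Delta-1$, and mark one vertex in each part. Add adjacent vertices $k,l$, each joined to all of $S$ except the marked vertices of the first $\Delta$ parts. Every vertex has at most $\Delta$ non-neighbors, and $n=r(\Delta-1)+2>\frac43(\Delta-1)^2$.

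Choose a profile $a\ge0$ with core $S$ that puts almost all the mass of each part on its marked vertex. Then $\alpha_k^2=\alpha_l^2$ is close to $(r-\Delta)/(r-1)<1/4$. The profile is strict, and the frozen edge $kl$ lies in a triangle. Apply Proposition 4.5 with $D=\{kl\}$. ∎

Finally, we return to the reflexive complete graph, where $C=VV^T-WW^T$ is constant [3, Lemma 3.2]. If $T=\infty$, Theorem 4.1(1) gives $C=-W_\infty W_\infty^T\preceq0$, where $W_\infty=\lim W$. A positive eigenvalue of $C$ therefore forces blow-up, as conjectured in [3, Appendix B]. The exact criterion, proved in Appendix C, is the following.

**Theorem 4.8.** *Let $G$ be reflexive and complete. Let $W(0)$ be symmetric, with orthonormal eigenvectors $\beta_i$ and eigenvalues $\lambda_i$. Then $T=\infty$, and hence $V\to0$, if and only if*
$$\langle V(0),\beta_i\rangle=0\ \text{ whenever }\lambda_i\ge0,\qquad\text{and}\qquad\sum_{\lambda_i<0}\frac{\langle V(0),\beta_i\rangle^2}{\lambda_i^2}\le1 .$$
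*Almost every other symmetric initial value reaches full balance.*

Thus vanishing opinions occur on a set with nonempty interior. Also, if $V(0)\neq0$ is an eigenvector with eigenvalue $\lambda$, blow-up occurs exactly when $\lambda>-|V(0)|$. This hypothesis should be added to [3, Corollary 4.8].

## 5 Examples

**Graphs of large diameter.** An admissible core has diameter at most two. If $G$ is connected with diameter at least seven, some vertex is at distance at least three from the core. Both exponents of any edge at that vertex are zero. Almost every solution that blows up therefore has a bounded tie. This disproves, in continuous time, the conjecture in [3, Appendix C.6] that all ties diverge on connected graphs.

**Vector opinions.** The system $V_i'=\sum_{j\in N(i)}W_{ij}V_j$, $W_{ij}'=V_iV_j^T$ of [3], with $V_i\in\mathbb R^m$, is (1) for the adjacency matrix $A\otimes J_m$, where $J_m$ is the all-ones matrix. So Theorem 4.1 applies to it. For a reflexive complete graph, almost every solution that blows up reaches full balance entrywise. For a loopless complete graph, almost every solution with $W_{ij}=W_{ji}^T$ does.

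**Asymmetry without loops.** Symmetry is needed in the second sentence of Theorem 4.1(1). On a single edge, take $V\ne0$, $w_{12}>|v_1|$ and $w_{21}<-|v_2|$. Then
$$w_{12}-w_{21}=\sqrt{v_1^2-\kappa_1}+\sqrt{v_2^2-\kappa_2}$$
is constant. On this open set, $T=\infty$ and $V$ stays on a compact curve that avoids the origin.

## 6 Conclusion and Future Work

We have determined the reflexive graphs on which the dichotomy of Wang, Luo and Gao holds, and an asymptotically sharp degree condition for loopless graphs with symmetric weights. For non-reflexive graphs, we have not settled ties with $\alpha_k+\alpha_l=1$, and we do not have a full classification. Directed underlying graphs and the discrete-time model simulated in [3] are also outside our results.

## A Tools from Dynamical Systems

In the appendices, $c$ denotes a positive constant that may change from line to line.

The Łojasiewicz inequality [15] says that near any point $Z^*$, a real analytic function satisfies $|E-E(Z^*)|^\theta\le c|\nabla E|$ for some $\theta\in[\frac12,1)$. The following consequence is standard; compare [16].

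**Lemma A.1.** *Let $E$ be real analytic and $\gamma>0$. A bounded solution of $\dot Z=\nabla E(Z)+O(e^{-\gamma s})$ converges to a critical point $Z^*$. If $\theta=\frac34$ is valid at $Z^*$, then $Z-Z^*=O(s^{-1/2})$. If $\theta=\frac12$ is valid, the convergence is exponential.*

*Proof.* Put $g=|\nabla E(Z)|+e^{-\gamma s}$. For large $c_0$, the bounded function $E(Z)-c_0e^{-2\gamma s}$ has derivative at least $g^2/4$. Let $E^*$ be its limit, and put $D=E^*-E(Z)+c_0e^{-2\gamma s}>0$.

On the compact set of limit points of $Z$ we have $E=E^*$. Finitely many Łojasiewicz inequalities thus give $D^\theta\le cg$ for some $\theta$ and all large $s$. Hence
$$|\dot Z|\le-c\,\tfrac{d}{ds}D^{1-\theta},\qquad \dot D\le-cD^{2\theta}.$$
The first inequality gives convergence, with $|Z-Z^*|\le cD^{1-\theta}$, and the limit must be critical. We may now use any exponent valid at $Z^*$, and the second inequality gives the rates. ∎

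We use the center-stable manifold theorem and the reduction theorem in the following forms; see [17] and [18, Chapter 5].

**(M1)** Suppose an equilibrium of a $C^1$ vector field has $j$ eigenvalues with positive real part. There is a locally invariant $C^1$ manifold $\mathcal M^{cs}$ of codimension $j$, tangent to the sum of the other generalized eigenspaces. It contains every forward orbit that stays sufficiently close to the equilibrium.

**(M2)** If the field is $C^\infty$, then $\mathcal M^{cs}$ can be chosen to contain a locally invariant $C^6$ center manifold $\mathcal M^c$, tangent to the generalized eigenspace of the imaginary axis. There are local $C^1$ coordinates $(Z_c,Z_-)$ on $\mathcal M^{cs}$ with $\mathcal M^c=\{Z_-=0\}$. While an orbit stays in this chart, $Z_c$ follows the flow on $\mathcal M^c$ and $|Z_-(s)|\le ce^{-\gamma s}|Z_-(0)|$ for some $\gamma>0$. In particular, $\mathcal M^c$ contains all nearby equilibria.

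Let $d$ be the dimension of the state space. Call a set *thin* if its $(d-1)$-dimensional Hausdorff measure is zero.

**Lemma A.2.**

1. *For a $C^1$ field, the points whose orbits converge to an equilibrium with an eigenvalue of positive real part form a null set.*
2. *Let $\mathcal B$ be a family of convergent orbits of (2), closed under forward time shifts. Suppose each of their limits has a neighborhood $U$ such that the orbits of $\mathcal B$ contained in $U$ start in a thin set. Then the initial values of (1) whose rescaled orbit belongs to $\mathcal B$ form a null set.*

*Proof.* For (2), cover the limits by countably many such neighborhoods. From some integer time on, each orbit stays in one of them. Time maps are local diffeomorphisms, so the starting points of all orbits in $\mathcal B$ form a thin set $X$. Since $z(0)=Z(0)/T$, the initial values lie in a locally Lipschitz image of $X\times(0,\infty)$, which is null. Part (1) follows from (M1) by the same covering argument. ∎

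The last tool is a standard cone estimate.

**Lemma A.3.** *Let a real matrix $L$ have a simple real eigenvalue $\lambda$ with left eigenvector $\ell$. Suppose all other eigenvalues have real part less than $\beta$, where $\beta<\lambda$. There is $c$ such that, for small $\epsilon>0$, any curve with $|\dot\delta-L\delta|\le\epsilon|\delta|$ on $[0,\infty)$ and $\delta=O(e^{\beta s})$ satisfies*
$$|\ell(\delta(0))|\le c\sqrt\epsilon\,|\delta(0)|,\qquad|\delta(s)|\le ce^{\beta s}|\delta(0)| .$$

*Proof.* Split $\delta=p+q$ along the $\lambda$-eigenspace and $\ker\ell$. Choose a Euclidean norm with $\langle Lq,q\rangle\le\beta'|q|^2$ for some $\beta'<\beta$. Where $|p|\ge\sqrt\epsilon|q|$, the logarithmic derivative of $|p|$ is at least $\lambda-c\sqrt\epsilon>\beta$. Where $|p|\le\sqrt\epsilon|q|$, that of $|q|$ is at most $\beta'+c\epsilon<\beta$. A nonzero curve entering the first cone stays there and grows too fast. So it remains in the second cone, which gives both bounds. ∎

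## B Evolution of Opinion Dynamics

### B.1 Admissible Profiles

Fix a profile $a$. Let $L=DP(\hat a)-I$ be the linearization of (2), and let $M=(A_{ij}a_ia_j)_{i,j\in S}$. Homogeneity gives $L\hat a=\hat a$.

**Lemma B.1.** *The eigenvalues of $L$ are real, and those greater than $-1$ are semisimple. With multiplicity, the latter are the eigenvalues of $M$ greater than $-1$, together with $\alpha_k-1$ for $k\notin S$ with $\alpha_k>0$. There is exactly one positive eigenvalue, counted with multiplicity, if and only if $a$ is admissible.*

*Proof.* We have
$$DP(\hat a)(u,X)=\big((A\circ aa^T)u+Xa,\ A\circ(au^T+ua^T)\big).$$
This operator maps into the symmetric states, where it is self-adjoint. Its nonzero eigenvalues $\mu$ are thus real and semisimple. Eliminating $X$ from the eigenvector equation gives
$$\mu^2u=(\mu+1)(A\circ aa^T)u+\operatorname{diag}(\alpha_k^2)\,u .$$
For $\mu>0$, this says that $Mu_S=(\mu-1)u_S$ and that $(\mu-\alpha_k)u_k=0$ for $k\notin S$. This proves the description of the spectrum.

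Now $Ma_S=a_S$, and $M$ is congruent to the principal submatrix $A_S$. It remains to decide when $A_S$ has exactly one positive eigenvalue. For both types of admissible core it does, since $A_S$ is the all-ones matrix minus a positive semidefinite matrix.

Conversely, suppose it does. Put $x=(a_i^2)_{i\in S}$ and $m=|a|^2$. Since $A_Sx=\mathbf 1$ and $x^TA_Sx=m>0$, the form $A_S$ is nonpositive on $\mathbf 1^\perp$.

If some $i\in S$ has a loop, testing on $me_i-x$ gives $m^2-m\le0$. Then $A_Sx=\mathbf1$ forces all entries of $A_S$ to be one.

Otherwise, let $i,j\in S$ be distinct and non-adjacent. The form vanishes at $y=e_i-e_j\in\mathbf1^\perp$, so $A_Sy$ is orthogonal to $\mathbf1^\perp$. It is also orthogonal to $x$, and hence zero. Thus non-adjacent vertices have the same neighbors in $S$, and $G[S]$ is complete multipartite. ∎

*Proof of Proposition 4.2.* At a profile that is not admissible, $\mathcal M^{cs}$ has codimension at least two and is thin. Apply Lemma A.2(2). ∎

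### B.2 Growth Outside the Core

*Proof of Proposition 4.3.* The claims are immediate for $k\in S$, so let $k\notin S$. The key observation is that the opinion and outgoing ties of one vertex solve a homogeneous linear equation. Put
$$y(s)=e^s\big(b_k,(B_{kj})_{j\in N(k)}\big)=T\big(v_k,(w_{kj})_{j\in N(k)}\big).$$
Then
$$\dot y=H(b)y,\qquad H(b)=\begin{pmatrix}0&b_{N(k)}^T\\ b_{N(k)}&0\end{pmatrix}. \tag{5}$$
The matrix $H(a)$ has norm $\alpha:=\alpha_k$, which proves the upper bound.

**Step 1: two possible growth rates.** Assume $\alpha>0$. The nonzero eigenvalues of $H(a)$ are $\pm\alpha$, both simple, and the top unit eigenvector is $\omega=(1,a_{N(k)}/\alpha)/\sqrt2$. If $y\not\equiv0$, put $h=\langle y,\omega\rangle^2/|y|^2$. Since $\langle H(a)y,y\rangle\le\alpha h|y|^2$,
$$\dot h\ge2\alpha h(1-h)-c|b-a| . \tag{6}$$
As $b\to a$, it follows that $h\to0$ or $h\to1$.

If $h\to1$, then $y/|y|$ converges to $\omega$ or $-\omega$, and
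$$\tfrac d{ds}\log|y|=\alpha+O(1-h+|b-a|).$$
This gives (3). If $b\to a$ exponentially, (6) shows that $1-h$ decays exponentially too. The error term is then integrable, so $e^{-\alpha s}v_k$ has a finite nonzero limit.

If $h\to0$ or $y\equiv0$, then $|y|\le e^{o(s)}$. Call such an orbit *slow*. It remains to exclude slow orbits.

**Step 2: slow orbits are rare.** Fix an admissible profile $a$ with $a_k=0$ and $\alpha=\alpha_k>0$. Let $Z,\tilde Z$ be slow orbits that stay within $\epsilon$ of $\hat a$, and put $\delta=Z-\tilde Z$. We apply Lemma A.3 three times. All constants are independent of $\epsilon$.

First, $\delta$ is bounded and $\dot\delta=L\delta+O(\epsilon|\delta|)$. Take $\lambda=1$ and $\beta=\alpha/4$, and let $\ell$ be the corresponding left eigenvector. We get
$$|\ell(\delta(0))|\le c\sqrt\epsilon\,|\delta(0)|,\qquad|\delta(s)|\le ce^{\alpha s/4}|\delta(0)| .$$

Second, apply the lemma to (5), with $\lambda=\alpha$ and $\beta=\alpha/4$. Since $a_k=0$, we have $\tilde y(0)=O(\epsilon)$. Hence $|\tilde y(s)|\le c\epsilon e^{\alpha s/4}$.

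Third, note that
$$\tfrac d{ds}(y-\tilde y)=H(b)(y-\tilde y)+H(b-\tilde b)\tilde y .$$
The last term has norm at most $c\epsilon e^{\alpha s/2}|\delta(0)|$. The curve $(y-\tilde y,\ e^{\alpha s/2}|\delta(0)|)$ therefore satisfies the hypotheses of the lemma for the matrix $H(a)\oplus(\alpha/2)$, with $\lambda=\alpha$ and $\beta=3\alpha/4$. This yields
$$|\ell_k(\delta(0))|\le c\sqrt\epsilon\,|\delta(0)|,\qquad\text{where }\ell_k(b,B)=\big\langle(b_k,(B_{kj})_{j\in N(k)}),\omega\big\rangle .$$

The functionals $\ell$ and $\ell_k$ are independent, because $\ell(\hat a)\ne0$, $\ell_k(\hat a)=0$ and $\ell_k\ne0$. For small $\epsilon$, the starting points of these slow orbits thus lie on a Lipschitz graph over a subset of $\ker\ell\cap\ker\ell_k$. This subspace has codimension two, so the graph is thin. Lemma A.2(2) and Proposition 4.2 finish the proof. ∎

### B.3 The Core Is a Maximal Clique

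*Proof of Proposition 4.4.* Let $a$ be admissible, so that $S$ is a clique and $|a|=1$. Let $R$ be the set of vertices outside $S$ adjacent to all of $S$, and let $Q$ be the set of vertices outside $S\cup R$. The clique is maximal exactly when $R=\emptyset$.

Put $\bar A=J_n-A$, which has zero diagonal. For a state $(b,B)$, write $x_i=b_i^2$, $m=|b|^2$ and $\Gamma=B-A\circ bb^T$. Equation (2) becomes
$$\dot b_i=b_i\big(m-1-(\bar Ax)_i\big)+(\Gamma b)_i,\qquad\dot B=-\Gamma . \tag{7}$$

**Step 1: the rate of convergence.** On symmetric states, completing the square gives
$$4\big(E-E(\hat a)\big)=(m-1)^2-x^T\bar Ax-|\Gamma|_F^2 .$$
Let $g=\|\nabla E\|$ and work near $\hat a$. Equation (7) gives $\Gamma=O(g)$. For $i\in Q$, the factor multiplying $b_i$ is close to $\alpha_i^2-1\neq0$, so $b_i=O(g)$. For $i\in S$, the sum $(\bar Ax)_i$ involves only vertices of $Q$, so $m-1=O(g)$.

Consequently $b_k(\bar Ax)_k=O(g)$ for all $k$. For non-adjacent $k,l\in R$, both $|b_k|b_l^2$ and $|b_l|b_k^2$ are $O(g)$, and so $x_kx_l=O(g^{4/3})$. Every other term of $x^T\bar Ax$ involves $Q$ and is $O(g^2)$.

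Thus $\theta=\frac34$ is valid at $\hat a$, and $\theta=\frac12$ is valid if $R=\emptyset$. By Lemma A.1, any orbit converging to $\hat a$ does so at rate $O(s^{-1/2})$, and exponentially if $S$ is maximal. It remains to exclude limits with $R\neq\emptyset$.

**Step 2: the flow on the center manifold.** Near $\hat a$, use coordinates $(\xi,u,\eta)$. Here $\xi$ is a local coordinate for $b_S/|b_S|$ centered at $a_S$, while $u=b_R$ and $\eta=(m-1,b_Q,\Gamma)$. By (7), the vector field is $O(|\eta|+|u|^3)$.

By Lemma B.1, the zero eigenvalue of $L$ has multiplicity $|S|-1+|R|$, the dimension of $\{\eta=0\}$. Hence
$$\dot\eta=\Lambda\eta+o(|\eta|)+O(|u|^3)$$
with $\Lambda$ invertible, and $\mathcal M^c$ is a graph $\eta=\phi(\xi,u)$ with $D\phi(0)=0$. Here $o(\cdot)$ refers to the limit at $\hat a$.

On this graph, $\dot\eta=D\phi\cdot(\dot\xi,\dot u)=o(|\eta|+|u|^3)$. Comparing the two expressions gives $\phi=O(|u|^3)$, and Taylor's theorem gives $D\phi=O(|u|^2)$. So on $\mathcal M^c$ we have $\dot Z=O(|u|^3)$ and $\dot\eta=O(|u|^5)$.

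Now $-\Gamma=\dot B=\dot\Gamma+A\circ(\dot bb^T+b\dot b^T)$. For $k\in R$ we have $(Ax)_k=1+O(|u|^2)$, so
$$(\Gamma b)_k=-(Ax)_k\dot u_k-u_k\sum_jA_{kj}b_j\dot b_j+O(|u|^5)=-\dot u_k+O(|u|^4).$$
Substituting in (7), we find that on $\mathcal M^c$,
$$\dot u_k=-\tfrac12u_k\sum_{l\in R}\bar A_{kl}u_l^2+O(|u|^4),\qquad\dot\xi=O(|u|^3). \tag{8}$$

**Step 3: a second rescaling.** Let $X\subset\mathcal M^c$ consist of the points whose orbits stay near $\hat a$ and converge to an equilibrium with core $S$. We show that $X$ is null in $\mathcal M^c$.

Put $\zeta=s^{-1/2}$, $p=u/\zeta$ and $\tau=\log s$. Equation (8) becomes the autonomous system
$$\frac{dp}{d\tau}=\nabla\Phi(p)+\zeta f_1,\qquad\frac{d\xi}{d\tau}=\zeta f_2,\qquad\frac{d\zeta}{d\tau}=-\frac\zeta2, \tag{9}$$
where
$$\Phi(p)=\tfrac14|p|^2-\tfrac18\sum_{k,l\in R}\bar A_{kl}p_k^2p_l^2 .$$
By Taylor's theorem, $f_1$ and $f_2$ are $C^1$ functions of $(\xi,p,\zeta)$, including across $\zeta=0$.

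For an orbit starting in $X$, Step 1 shows that $p$ is bounded, whichever positive value of $s$ we use as the starting time. By Lemma A.1, the orbit of (9) converges to some $(\xi^*,p^*,0)$ with $\nabla\Phi(p^*)=0$.

Every such equilibrium has a positive eigenvalue. If $p^*=0$, the Hessian of $\Phi$ is $\frac12I$. Otherwise $\sum_l\bar A_{kl}(p_l^*)^2=1$ on the support of $p^*$. On that support, the Hessian is the matrix $(-\bar A_{kl}p_k^*p_l^*)$, which is nonzero, symmetric and has trace zero. So the Hessian has a positive eigenvalue in both cases. Since $\{\zeta=0\}$ is invariant, this is also an eigenvalue of the linearization of (9).

By Lemma A.2(1), the set $\{(\xi,u/\zeta,\zeta):(\xi,u)\in X,\ \zeta>0\}$ is null. It is the image of $X\times(0,\infty)$ under a diffeomorphism, so $X$ is null.

**Step 4: conclusion.** Consider an orbit of (2) that stays sufficiently near $\hat a$ and converges to an equilibrium with core $S$. By (M1) and (M2), it starts at a point of the hypersurface $\mathcal M^{cs}$ whose coordinate $Z_c$ lies in $X$. These points form a null subset of a hypersurface, and so a thin set. Apply Lemma A.2(2) for each non-maximal clique $S$, together with Proposition 4.2. ∎

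## C Evolution of Social Ties

### C.1 Frozen Edges

*Proof of Proposition 4.5.* We first show that blow-up with a strict profile is stable. The equilibria near $\hat a$ with core $S$ are parametrized by the positive solutions of $A_Sx=\mathbf1$. They form a manifold of dimension $\dim\ker A_S$, which equals $\dim\mathcal M^c$ by Lemma B.1 and strictness. Thus $\mathcal M^c$ consists of equilibria near $\hat a$. By (M2), $\hat a$ is Lyapunov stable within $\mathcal M^{cs}$.

The hypersurface $\mathcal M^{cs}$ is transverse to the ray through $\hat a$, because $L\hat a=\hat a$. Every $z(0)$ near $\hat a$ therefore has a number $T$ near $1$ with $Tz(0)\in\mathcal M^{cs}$. Undoing the rescaling shows that the solution blows up at this time $T$. Moreover,
$$\sup_{s\ge0}\|Z(s)-\hat a\|\to0\quad\text{as }z(0)\to\hat a. \tag{10}$$

For small $\epsilon>0$, choose the following symmetric initial value.

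- Inside $S$, use the entries of $\hat a$.
- For $k\notin S$, set $v_k=\epsilon$, and set $w_{kj}=w_{jk}=\epsilon a_j/\alpha_k$ for $j\in S\cap N(k)$.
- On ties with both ends outside $S$, use $-\epsilon^{3/2}$ for edges of $D$ and $\epsilon^{3/2}$ otherwise.

Consider any initial value within $\epsilon^2$ of this one.

We claim that $v_k>0$ throughout whenever $\alpha_k>0$. For $k\in S$, this follows from (10). For $k\notin S$, the vector $y/|y|$ from (5) starts close to $\omega$. By (6) and (10), the inequality $h>3/4$ persists. So $y$ stays within $30^\circ$ of $\omega$, which makes an angle of $45^\circ$ with the first axis. This proves the claim.

On an edge that is not frozen, both exponents are positive, as in the proof of Theorem 4.1(4). Its ties start positive and increase.

A frozen edge $kl$ has both ends outside $S$. Fix $\gamma>0$ with $\alpha_k+\alpha_l+2\gamma<1$. For small $\epsilon$, (5) and (10) give $|v_k|\le c\epsilon(T-t)^{-\alpha_k-\gamma}$, and likewise for $l$. The total change of $w_{kl}$ is therefore $O(\epsilon^2)$. The tie keeps its sign and has size at least $\epsilon^{3/2}/2$. ∎

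### C.2 The Complete Graph

*Proof of Theorem 4.8.* The last assertion follows from the criterion and Theorem 4.6. To prove the criterion, assume $V(0)\neq0$, and let $\mathcal K$ be the span of the vectors $W(0)^jV(0)$ for $j\ge0$. By uniqueness, $V$ stays in $\mathcal K$, and $W$ preserves $\mathcal K$ and is constant on $\mathcal K^\perp$.

We may thus restrict to $\mathcal K$, where no eigenvector of $W(0)$ is orthogonal to $V(0)$. The criterion becomes $W(0)\prec0$ and $|W(0)^{-1}V(0)|\le1$. Equivalently, $W(0)\prec0$ and $C\preceq0$.

Assume these two conditions. As long as $W\prec0$,
$$(-W^{-1})'=W^{-1}(W^2+C)W^{-1}\preceq I .$$
So $W$ cannot become singular in finite time, and $W(0)\preceq W(t)\prec0$ throughout. By Lemma 3.1, $V$ is bounded too. Hence $T=\infty$.

Conversely, let $T=\infty$. By Theorem 4.1(1), $W$ increases to a limit $W_\infty$, and $C=-W_\infty^2\preceq0$. Put $Y=W_\infty-W\succeq0$. Suppose $W_\infty u=\lambda u$ with $\lambda>0$ and $|u|=1$. Since $VV^T=W^2-W_\infty^2$, for large $t$ we have
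$$\langle V,u\rangle^2=|Yu|^2-2\lambda\,u^TYu\le(\|Y\|_{\rm op}-2\lambda)\,u^TYu\le0 .$$
By analyticity, $\langle V,u\rangle=0$ for all $t$. Then $Wu$ is constant, so $u$ is an eigenvector of $W(0)$ orthogonal to $V(0)$. This is a contradiction, and therefore $W(0)\preceq W_\infty\preceq0$.

Finally, a nonzero $u\in\ker W(0)$ would give $u^TCu=\langle V(0),u\rangle^2>0$. Hence $W(0)\prec0$. ∎
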